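# A Short Proof that Transformer Graphs Encode Weight-Space Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

A *graph metanetwork* receives a neural network as a graph, so that graph should forget the symmetries of the weights and nothing else. Wolanowsky, Bar-Shalom, Frasca and Maron proved this for two graph constructions of decoder-only language models, GMT-GL and GMT-P. Two weight configurations have isomorphic graphs exactly when they share an orbit, subject to a rank condition for GMT-GL. Their proof classifies the automorphisms of each graph with its weights erased, and then computes how these act on every weight matrix. We give a self-contained proof, about a page long, that needs neither step. One feature permutation makes an isomorphism fix the residual stream. Deleting the stream then breaks the graph into tokens, neurons, heads and normalization nodes, which can be compared one at a time. A single chain of equivalences gives both directions for both constructions, under the original hypotheses.

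## 1 Introduction

In *weight-space learning*, the input to a model is the weights of another model. Many weight configurations describe the same computation, and a good representation should not depend on which one is supplied. Graph metanetworks [2, 3] put the weights on the edges of a graph, so that renumbering the neurons only renumbers the nodes.

Transformers make the design of such a graph harder. A single permutation of the features acts on every block, whole heads can be exchanged, and each head has two general-linear symmetries. Wolanowsky et al. [1] collect these symmetries into a group and construct two graphs, one for this group and one for its subgroup of permutations. Their main result [1, Theorem 2] identifies the isomorphism classes of these graphs with the orbits of the two groups. Its proof uses five lemmas, followed by a separate argument for each direction and each construction.

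**Our approach.** Every part of a transformer communicates with the others only through the residual stream. In the graph, this means that the residual nodes form a *separator*. Once they are held fixed, an isomorphism is a matching of the components left by their removal, together with an isomorphism for each matched pair. The matchings give the permutations of tokens, neurons and heads. Between two matched components there is almost no freedom, and the weights can be compared directly.

**Contributions.** We (i) write all weight matrices as pairs that obey one transformation rule; (ii) prove the theorem of [1] at full strength by the separator argument; and (iii) observe that its rank condition cannot be weakened when the head dimensions are at most the model width.

## 2 Related work

Graph representations of weights were developed by Lim et al. [2] and Kofinas et al. [3], and Knyazev et al. [4] refined them to respect attention heads. General-linear symmetries are treated by Tran et al. [5] for attention and by Putterman et al. [6] for low-rank adapters. More recently, Kalogeropoulos et al. [7] showed that the permutation symmetries of attention act as relabelings of a different per-head graph. Kozyra and Bronstein [8] recover permutation symmetries from a network's implementation, treating the residual stream as one shared coordinate space. The groups, graphs and two theorems stated below are due to [1], whose proof of Theorem 2 is the only earlier one we know.

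Our tools are standard. The view of heads as independent units attached to a residual stream comes from Elhage et al. [9]. Fixing some nodes before examining the rest is a basic technique in graph isomorphism [10]. Matching connected components is the classical source of wreath products in graph theory [11]. Lemma 1 is the uniqueness of full-rank factorizations [12], which is also used in [1] and which we reprove. Our contribution is to use these tools in place of the automorphism analysis of [1].

## 3 Method

We first describe the weights and their symmetries (Section 3.1), and then the graphs and the main theorem (Section 3.2). The objects are those of [1], in a more compact notation.

### 3.1 Transformer Weight Space and Symmetry Group

**Weight space.** Fix positive integers $L$ (blocks), $H$ (heads per block), $d$ (width), $d_k,d_v$ (head dimensions), $d_{\mathrm{ff}}$ (feed-forward width) and $V$ (vocabulary size). A configuration $w\in\mathcal W$ contains normalization row vectors $\gamma^n,\beta^n\in\mathbb R^d$ for $0\le n\le 2L$. The indices $2\ell-2$ and $2\ell-1$ are the two normalizations of block $\ell$, and $2L$ is the final one. All other weights come in *pairs*

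$$(A,B)\in\mathbb R^{d\times r}\times\mathbb R^{r\times d},$$

listed in Table 1. The last two kinds are the *attention pairs*. Their products are $M=W^q(W^k)^\top$ and $N=W^vW^O$, where $W^O$ denotes the head's own block of the output projection.

*Table 1: The weight matrices, grouped into pairs.*

| Pair | $(A,B)$ | $r$ | Occurs |
|---|---|---|---|
| Vocabulary (unembedding, embedding) | $(F,E)$ | $V$ | once |
| Feed-forward | $(W^1,W^2)$ | $d_{\mathrm{ff}}$ | once per block |
| Query–key | $(W^q,(W^k)^\top)$ | $d_k$ | once per head |
| Value–output | $(W^v,W^O)$ | $d_v$ | once per head |

**Symmetries.** We identify permutations with their matrices. There are three operations.

(1) A *feature permutation* $P\in S_d$ sends every pair $(A,B)$ to $(P^\top A,BP)$ and every normalization vector $c$ to $cP$.

(2) A *change of basis* $G\in\mathrm{GL}(r)$ sends one pair $(A,B)$ to $(AG,G^{-1}B)$. If $G$ is a permutation matrix, we call this an *inner permutation*. It reorders the columns of $A$ and the rows of $B$ together.

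(3) A *head permutation* reorders the heads of one block.

**Full symmetry group.** Allowing all changes of basis in the attention pairs, and only inner permutations in the other pairs, gives

$$\mathcal G=S_d\times\mathcal K,\qquad \mathcal K=S_V\times\prod_{\ell=1}^L\Big[\big((\mathrm{GL}(d_k)\times\mathrm{GL}(d_v))\wr S_H\big)\times S_{d_{\mathrm{ff}}}\Big].$$

This is the action in [1, Table 1]. Allowing only inner permutations in every pair gives the subgroup $\tilde{\mathcal G}=S_d\times\tilde{\mathcal K}$.

Let $f_w(T)$ be the model's output on a one-hot token matrix $T$. The following fact motivates the group. The main theorem does not depend on it, but we verify it in Appendix A.1 for completeness.

**Theorem 1** (Function preservation [1]). *If $g\in\mathcal G$ has vocabulary permutation $P_V$, then $f_{g\cdot w}(TP_V)=f_w(T)P_V$.*

### 3.2 Graph Construction

The graphs $\Gamma_{\mathrm{GL}}(w)$ and $\Gamma_{\mathrm P}(w)$ are directed multigraphs whose nodes are arranged in layers. For layers $\mathcal A=\{a_i\}$ and $\mathcal B=\{b_j\}$, we use two edge patterns:

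- $\mathcal A\xrightarrow{C}\mathcal B$ has a *weight edge* $a_i\to b_j$ of weight $C_{ij}$ for all $i,j$, even when $C_{ij}=0$.
- $\mathcal A\rightrightarrows\mathcal B$ has a *coupling edge* $a_i\to b_i$ for every $i$.

Table 2 defines both graphs. They differ only in their heads.

*Table 2: The graphs of [1]. Each block has its own layer $\mathcal Z$, and each head has its own layers.*

| Part | Layers (size) | Edges |
|---|---|---|
| Residual stream | $\mathcal R^0,\dots,\mathcal R^{2L}$ ($d$) | $\mathcal R^0\rightrightarrows\mathcal R^1\rightrightarrows\cdots\rightrightarrows\mathcal R^{2L}$ |
| Normalization $n$ | $\{g^n\}$, $\{s^n\}$ | $\{g^n\}\xrightarrow{\gamma^n}\mathcal R^n$, $\ \{s^n\}\xrightarrow{\beta^n}\mathcal R^n$ |
| Vocabulary | $\mathcal T,\mathcal T'$ ($V$) | $\mathcal T\xrightarrow{E}\mathcal R^0$, $\ \mathcal R^{2L}\xrightarrow{F}\mathcal T'$, $\ \mathcal T\rightrightarrows\mathcal T'$ |
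| Feed-forward, block $\ell$ | $\mathcal Z$ ($d_{\mathrm{ff}}$) | $\mathcal R^{2\ell-1}\xrightarrow{W^1}\mathcal Z\xrightarrow{W^2}\mathcal R^{2\ell}$ |
| GMT-GL head, block $\ell$ | $\mathcal X$ ($d$), $\{u\}$ | $\mathcal R^{2\ell-2}\xrightarrow{M}\mathcal X\xrightarrow{N}\mathcal R^{2\ell-1}$, $\ \mathcal R^{2\ell-2}\rightrightarrows\mathcal X$, and a *head edge* $u\to x_i$ for every $i$ |
| GMT-P head, block $\ell$ | $\mathcal Y$ ($d_k$), $\mathcal X$ ($d$), $\mathcal Y'$ ($d_v$) | $\mathcal R^{2\ell-2}\xrightarrow{W^q}\mathcal Y\xrightarrow{(W^k)^\top}\mathcal X\xrightarrow{W^v}\mathcal Y'\xrightarrow{W^O}\mathcal R^{2\ell-1}$, $\ \mathcal R^{2\ell-2}\rightrightarrows\mathcal X$ |

**Node and edge features.** Each node has a *label*. Two nodes share a label exactly when they lie in the same layer, or in corresponding layers of two heads of the same block. Each edge has a *type*, which is coupling, head, or the role of the matrix it carries. Types do not depend on the head. An isomorphism is a bijection of nodes that preserves labels and directed edges, with their types and weights.

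**Theorem 2** (Isomorphism classes are orbits [1]). *For all $w,w'\in\mathcal W$,*

$$\begin{aligned}\Gamma_{\mathrm{GL}}(w)\cong\Gamma_{\mathrm{GL}}(w')&\iff w'\in\mathcal G\cdot w,\\ \Gamma_{\mathrm P}(w)\cong\Gamma_{\mathrm P}(w')&\iff w'\in\tilde{\mathcal G}\cdot w.\end{aligned}$$

*For the implication $(\Rightarrow)$ in the first line, and only there, assume that every attention pair $(A,B)$ of $w$ has $\operatorname{rank}A=\operatorname{rank}B=r$.*

This is the rank condition of [1], and nothing is assumed about $w'$. The proof is in Appendix A.2.

## 4 Comparison with the original proof

Table 3 shows which steps disappear.

*Table 3: The two proofs of Theorem 2.*

| Task | Proof in [1] | This proof |
|---|---|---|
| Classify the automorphisms of the graphs without weights | Lemmas 1 and 4, through seven components, with an induction over blocks | Not needed |
| Compute how node maps act on the weights | Lemmas 2 and 5, for a general automorphism of the whole graph | Globally only for $P\in S_d$, and otherwise within one component |
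| Recover factors from a product | Lemma 3, plus an argument that $w'$ also has full rank | One lemma, using only the ranks in $w$ |
| Deduce the theorem | Four arguments, each building a group element or a node map | One chain of equivalences |

Both proofs rely on coupling edges to identify indices, on each head being connected, and on the uniqueness of full-rank factorizations. The saving comes from the separator. The feature permutation is the only symmetry shared by different parts of the model. After it has been removed, no index has to be followed through the network, and the product and wreath-product structure of $\mathcal K$ comes from matching components.

## 5 Conclusions

The graphs of [1] consist of a residual stream with mutually disconnected components attached to it. This reduces their isomorphism theorem to a comparison of two tokens, two neurons or two heads. The two constructions need different treatment only inside a head.

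**Limitations and future work.** Like the original, our proof concerns the graphs, and does not say whether a given graph neural network can distinguish them. Architectures such as grouped-query attention share weights between heads, which would merge several heads into one component. Extending the theorem to them would require a new comparison for that component.

## A Proofs of the theorems

### A.1 Proof of Theorem 1

This is the calculation of [1], done one operation at a time.

**The forward pass.** Set $X_0=TE$. Obtain $\tilde X_n$ from $X_n$ by standardizing each row, multiplying it entrywise by $\gamma^n$ and adding $\beta^n$. Then $X_{n+1}-X_n$ equals

$$\sum_{h=1}^H\operatorname{softmax}\!\Big(\tilde X_nM_h\tilde X_n^\top/\sqrt{d_k}\Big)\tilde X_nN_h\quad(n=2\ell-2),\qquad \phi(\tilde X_nW^1)W^2\quad(n=2\ell-1),$$

using the weights of block $\ell$ and a pointwise nonlinearity $\phi$. Finally, $f_w(T)=\operatorname{softmax}(\tilde X_{2L}F)$.

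**Proof of the theorem.** A change of basis in an attention pair preserves $M_h$ and $N_h$. Permuting heads or feed-forward neurons reorders a sum. A feature permutation replaces each $X_n$ and $\tilde X_n$ in turn by $X_nP$ and $\tilde X_nP$, because standardization commutes with $P$ and $(\tilde X_nP)(P^\top A)=\tilde X_nA$. Taking $A=F$ shows that the output is unchanged. A vocabulary permutation preserves $X_0=(TP_V)(P_V^\top E)$ and multiplies the output by $P_V$. These operations generate $\mathcal G$. ∎

### A.2 Proof of Theorem 2

**Proof overview.** After one fact from linear algebra, we *pin* the residual nodes, *cut* the graph along them, and *compare* the resulting pieces.

**Lemma 1.** *A change of basis preserves the product of a pair. Conversely, suppose that $(A,B)$ and $(A',B')$ are pairs of the same size, that $\operatorname{rank}A=\operatorname{rank}B=r$, and that $A'B'=AB$. Then $(A',B')=(AG,G^{-1}B)$ for some $G\in\mathrm{GL}(r)$.*

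*Proof.* The first claim is $(AG)(G^{-1}B)=AB$. For the converse, choose $A^-$ and $B^-$ with $A^-A=I_r=BB^-$, and put $G=A^-A'$. Then $G(B'B^-)=A^-ABB^-=I_r$, so the square matrix $G$ has inverse $B'B^-$. Hence $A'G^{-1}=ABB^-=A$ and $GB'=A^-AB=B$. ∎

**Proof of the theorem.** Let $(\Gamma,K)$ be either $(\Gamma_{\mathrm{GL}},\mathcal K)$ or $(\Gamma_{\mathrm P},\tilde{\mathcal K})$. Call an isomorphism *pinned* if it fixes every residual node $r^n_i\in\mathcal R^n$, and write $\equiv$ when a pinned isomorphism exists.

*(1) Pin.* Let $\pi\in S_d$ have matrix $P$, where $P_{i,\pi(i)}=1$. Renumber node $i$ as $\pi(i)$ in every layer $\mathcal R^n$ and $\mathcal X$. This preserves the coupling and head edges. It turns the matrices $A$, $B$, $AB$ and the vectors $c$ on the weight edges into $P^\top A$, $BP$, $P^\top ABP$ and $cP$. It is therefore an isomorphism $\rho_P:\Gamma(w)\to\Gamma(P\cdot w)$.

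The residual nodes induce $d$ disjoint paths $r^0_i\to\cdots\to r^{2L}_i$. Any isomorphism $\psi:\Gamma(w)\to\Gamma(w')$ preserves each $\mathcal R^n$, by the labels, and so permutes these paths. Thus $\psi$ agrees with some $\rho_P$ on the residual nodes, and $\psi\circ\rho_P^{-1}$ is pinned. Hence

$$\Gamma(w)\cong\Gamma(w')\iff\Gamma(P\cdot w)\equiv\Gamma(w')\ \text{ for some }P\in S_d.$$

The full group is $S_d\times K$, and feature permutations preserve ranks. So it remains to prove

$$\Gamma(w)\equiv\Gamma(w')\iff w'\in K\cdot w.\tag{$*$}$$

*(2) Cut.* Delete the residual nodes. By Table 2, the connected components that remain, ignoring directions, are the single normalization nodes, the tokens $\{t_j,t'_j\}$, the neurons $\{z_j\}$, and the heads. A head is connected through $u$ in GMT-GL, and through its complete bipartite edge sets in GMT-P.

A *piece* is the subgraph induced by one component together with all residual nodes. A pinned isomorphism maps components onto components, and hence pieces onto pieces. Conversely, the pieces cover all nodes and edges and overlap only in the residual stream, so pinned isomorphisms between them can be glued. Therefore $\Gamma(w)\equiv\Gamma(w')$ if and only if their pieces can be matched one-to-one so that partners are $\equiv$. By the labels, partners must be of the same kind: the same normalization node, two tokens, two neurons of one block, or two heads of one block.

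*(3) Compare.* Take a piece of $\Gamma(w)$ and a piece of $\Gamma(w')$ of the same kind. In a head of block $\ell$, the only non-residual node coupled to $r^{2\ell-2}_i$ is $x_i$, so a pinned isomorphism must send $x_i$ to $x_i$. Every other node of a component, outside $\mathcal Y$ and $\mathcal Y'$, is the only one in that component with its label. The map is thus forced, except for a permutation of $\mathcal Y$ and a permutation of $\mathcal Y'$ in GMT-P.

Every such map preserves labels, edges and types, so only the weights remain to be compared. Reading them from Table 2 gives the following.

| Pieces | They are $\equiv$ if and only if |
|---|---|
| Normalization nodes | they carry the same vector |
| Tokens, or neurons | they carry equal columns of $A,A'$ and equal rows of $B,B'$ |
| GMT-P heads | corresponding attention pairs differ by an inner permutation |
| GMT-GL heads | corresponding attention pairs have equal products |

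Here $(A,B)$ and $(A',B')$ are the relevant vocabulary or feed-forward pairs of $w$ and $w'$. By Lemma 1, the last row says that corresponding attention pairs differ by a change of basis. This is the only use of the rank condition, and it is needed only to pass from equal products to a change of basis.

The matching in step (2) therefore exists exactly when $w'$ arises from $w$ by reordering the tokens, reordering the neurons and the heads of each block, and applying to each attention pair an inner permutation (GMT-P) or a change of basis (GMT-GL). This is the definition of $w'\in K\cdot w$, which proves $(*)$ and the theorem. ∎

**Remark (the rank condition is sharp).** Suppose that $d_k,d_v\le d$ and that some attention pair $(A,B)$ of $w$ violates the rank condition. Then $m=\operatorname{rank}AB<r\le d$. Write $AB=CD$ with $C\in\mathbb R^{d\times m}$ of rank $m$, and extend $C$ to a matrix $[\,C\ \ C_1]\in\mathbb R^{d\times r}$ of rank $r$. Replacing $(A,B)$ by either of

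$$\left([\,C\ \ 0\,],\begin{bmatrix}D\\0\end{bmatrix}\right),\qquad\left([\,C\ \ C_1],\begin{bmatrix}D\\0\end{bmatrix}\right)$$

leaves $\Gamma_{\mathrm{GL}}(w)$ unchanged. The sum of the ranks of the first factors of all attention pairs is $\mathcal G$-invariant, and it differs between these two configurations. At least one of them therefore lies outside $\mathcal G\cdot w$.
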